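\documentclass[runningheads,letterpaper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\alg}{\operatorname{ALG}}
\newcommand{\opt}{\operatorname{OPT}}

\begin{document}
\title{Tight Welfare Exponents for Deterministic Deferred Acceptance Auctions
in Spectrum Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Welfare Exponents in Spectrum Reallocation}
\institute{}
\maketitle

\begin{abstract}
We study deterministic deferred acceptance procurement auctions that buy
broadcast rights so that the remaining stations fit into $k$ channels. The
objective is the welfare of those remaining stations. When the broadcast ranges
are intervals or disks whose sizes differ by a factor of at most $\gamma$,
Kim's auction has approximation ratio $O(\gamma)$ or $O(\gamma^2)$,
respectively. For publicly known ranges and every fixed $k$, we prove that the
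best possible ratios are $\Theta(\gamma^{1/(2^{k+1}-2)})$ for intervals and
$\Theta(\gamma^{1/(2^k-1)})$ for disks. In both cases the best ratio stays
bounded as $\gamma$ grows if and only if
$k\ge(1+\Omega(1))\log_2\log_2\gamma$. For intervals, our bounds match up to an
absolute constant for all $k$ and $\gamma$. For interference graphs of maximum
degree $d$, the best ratio is $\Theta(1+d/k)$.
\end{abstract}

\section{Introduction}

To clear television spectrum for other uses, a government must buy out enough
stations that the others can share fewer channels without interference. Milgrom
and Segal~\cite{MS} proposed deferred acceptance (DA) auctions for this task.
Such an auction rejects offers to sell one at a time, and it ranks each offer
without looking at the other offers still under consideration. This makes it
weakly group (WG) strategy-proof and allows it to be run with descending price
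clocks. It also limits what the auctioneer can learn. A bid can influence the
scores of other stations only after it has been rejected, and a rejected
station must be given a channel.

Kim~\cite{Kim} then analyzed the welfare of the stations that keep their
rights. His main theorem states that first-fit coloring in order of decreasing
bid is a DA auction that obtains a $1-e^{-1/\alpha}$ fraction of the optimum.
Here $\alpha=2+\gamma$ for interval graphs, $\alpha=(2+\gamma)^2$ for disk
graphs, and $\alpha=d$ for graphs of maximum degree $d$, where $\gamma$ is the
largest length or radius divided by the smallest. We state guarantees as
ratios $\opt/\alg$, so that Kim's guarantee lies between $\alpha$ and
$\alpha+1$. It does not depend on the number $k$ of channels. Kim asked whether
more elaborate scoring functions can do better.

In this paper, we show that they can, and we prove lower bounds for all
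deterministic DA procurement auctions. On interval and disk graphs, every
additional channel cuts the optimal exponent of $\gamma$ by more than half.

\paragraph{Our Contributions}
The table gives the best ratio of a deterministic DA procurement auction. Each
entry in its last column is an upper bound together with a matching lower bound.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcc}
\hline
Setting & Kim~\cite{Kim} & This paper\\
\hline
Intervals, fixed $k$ & $O(\gamma)$ & $\Theta(\gamma^{1/(2^{k+1}-2)})$\\
Disks, fixed $k$ & $O(\gamma^2)$ & $\Theta(\gamma^{1/(2^k-1)})$\\
Intervals, $k\ge(1+\epsilon)\log_2\log_2\gamma$ & $O(\gamma)$ & $\Theta_\epsilon(1)$\\
Disks, $k\ge(1+\epsilon)\log_2\log_2\gamma$ & $O(\gamma^2)$ & $\Theta_\epsilon(1)$\\
Maximum degree $d$, any $k$ & $O(d)$ & $\Theta(1+d/k)$\\
\hline
\end{tabular}
\end{center}
For example, with one, two and three channels, the exponent for disks falls
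from $2$ to $1$, $1/3$ and $1/7$. For intervals we determine the best ratio up
to an absolute constant for every pair $(k,\gamma)$. For disks a gap of
$O(\min\{2^k,\log\gamma\})$ remains outside the two regimes in the table.

Our interval and disk auctions fill one channel at a time. From the bids
rejected so far they compute a dual solution, which is a measure on the line or
plane that bounds bids not yet seen. This measure sets the reserve prices for
the next channel. Roughly, if its mass is $\beta^2$ times the welfare collected,
then one more channel reduces the factor to $\beta$ and also extends the bound
to a new class of larger stations. The lower bound comes from a tree of nested
ranges whose branching is roughly squared from each level to the next.

These two auctions need the ranges to be public, whereas Kim's needs only the
graph. We have not optimized constants, and Kim's are better for small $\gamma$.
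For bounded degree we keep Kim's auction, sharpen its analysis by a standard
charging argument, and add the lower bound.

\paragraph{Future Work}
We do not know whether the remaining gap for disks reflects a real difference
between the line and the plane. Our lower bounds are for deterministic auctions,
and we leave the best ratio of randomized DA procurement auctions open.

\paragraph{Other Related Work}
On an interval graph with $n$ vertices, $k$-colorability is a capacity
constraint on a path. The primal-dual algorithm of Briest et al.~\cite{BKV},
which Kim implements as a DA auction, therefore gives ratio $O(n^{1/(k-1)})$ for
$k\ge2$. This is constant for $k=\Omega(\log n)$. Every interval graph has a
representation with $\gamma\le2n$, so our auction gives
$O(kn^{1/(2^{k+1}-2)})$, and it gives a constant with $O(\log\log n)$ channels.

Much of the later work concerns ascending auctions, in which rejected bidders
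lose service rather than keep it~\cite{DGR,CGS,FGGS,AAA}. For general
downward-closed constraints, the best ratios there are $\Theta(\log n)$
deterministically and $\Theta(\log n/\log\log n)$ with
randomization~\cite{CGS,AAA}. Zhang~\cite{Zhang} obtains
$O(\log\log n/\log\log\log n)$ with a randomized mechanism that uses both
ascending and descending prices. These mechanisms are not DA procurement
auctions, and our lower bounds do not apply to them. Ferraioli et
al.~\cite{FPV} relate the two directions to reverse and forward greedy
algorithms.

We use several known ideas. Dividing a bid by the square root of its size is
due to Lehmann et al.~\cite{LOS}. Multiplicative congestion prices come from
online routing and primal-dual mechanisms~\cite{AAP,BKV}. Packing constraints
on the larger neighbors of a disk appear in work on inductive
independence~\cite{AADK,HKV}. Our adversary is in the style of lower bounds for
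priority algorithms~\cite{BNR}, except that here the whole graph is known in
advance.

\section{Preliminaries}

An instance consists of a public interference graph $G=(V,E)$ and a number
$k\ge1$ of channels. Each station $v\in V$ bids $b_v\ge0$, its reported value
for keeping its right. The auction buys the rights of a set $A\subseteq V$, and
$V\setminus A$ must induce a $k$-colorable graph for every bid profile. As
in~\cite{Kim}, welfare is measured by bids. We write $b(S)=\sum_{v\in S}b_v$ and
$\alg=b(V\setminus A)$, and we let $\opt$ be the largest $b(S)$ over
$k$-colorable sets $S$. An auction has \emph{ratio} $R$ if $\opt\le R\cdot\alg$
for all bids. In the terminology of~\cite{Kim}, it is $(1/R)$-approximate.

\paragraph{Deferred Acceptance Auctions}
A DA auction is given by nonnegative scoring functions
$s_v^A(b_v,b_{V\setminus A})$ that are nondecreasing in $b_v$. It starts with
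the active set $A=V$. While some active station has a positive score, it
rejects the one with the highest score and removes it from $A$. Ties are always
broken by a fixed order of $V$. Each station left in $A$ is paid the largest
bid with which it would have stayed in $A$. Milgrom and Segal~\cite{MS} prove
that every such auction is strategy-proof and WG-strategy-proof, when each
station bids from a finite set whose maximum exceeds its possible values. An
algorithm is \emph{DA-implementable} if its output is the rejected set of some
DA auction. Our upper bounds hold for arbitrary bid sets.

\begin{definition}\label{def:pass}
A \emph{$k$-pass algorithm} builds disjoint independent sets $S_1,\dots,S_k$
and returns their union. A station is active until it enters one of these sets.
Before pass $t$, the algorithm chooses a set $V_t$ of active stations and, for
each $v\in V_t$, a reserve $q_v\ge0$ and a nondecreasing priority function
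$\pi_v:(0,\infty)\to(0,\infty)$. These choices depend only on public data, on
$S_1,\dots,S_{t-1}$, and on the bids in those sets. The procedure
$\textsc{Pass}(V_t,q,\pi)$ then scans the stations $v\in V_t$ with $b_v>q_v$ in
decreasing order of $\pi_v(b_v)$. It adds $v$ to $S_t$ if $v$ has no neighbor
there yet.
\end{definition}

Thus every $v\in V_t\setminus S_t$ either has $b_v\le q_v$ or has a
\emph{blocker}: a neighbor $u\in S_t$ whose priority is at least that of $v$.
The next lemma is proved in Appendix~\ref{app:pass}.

\begin{lemma}\label{lem:pass}
Every $k$-pass algorithm is DA-implementable.
\end{lemma}

\paragraph{Notations}
In an interval or disk instance, station $v$ has a public closed range $D_v$ of
length or radius $r_v$. Two stations are adjacent when their ranges meet. We
scale so that $1\le r_v\le\gamma$. Since $\gamma$ is only an upper bound, we
assume $\gamma\ge4$ throughout. Logarithms are to base $2$ unless indicated,
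$x^+=\max\{x,0\}$, and $L=\lceil\log\log\gamma\rceil$, so that
$2^{L-1}<\log\gamma\le2^L$. With $\nu=1$ for intervals and $\nu=2$ for disks,
let
\[
\Phi_\nu(k,\gamma)=\frac{k}{1+(k-L)^+}\cdot\gamma^{\nu/(2^{k+1}-2)}.
\]
We write $W_t=b(S_1)+\dots+b(S_t)$. The closed disk with center $x$ and radius
$r$ is $B(x,r)$, and $c_v$ is the center of $D_v$. A finite measure $y$ has
total mass $|y|$, and $y|_D$ is its restriction to $D$. We say that $y$
\emph{covers} $v$ if $b_v\le y(D_v)$.

\section{Radio Spectrum Reallocation}

We reduce the welfare analysis to the construction of a covering measure of
small mass. The reduction is weak duality.

\begin{lemma}\label{lem:dual}
If $y$ covers every station that is active at the end, then
$\opt\le\alg+k|y|$.
\end{lemma}
\begin{proof}
The rejected stations in an optimal solution contribute at most $\alg$. Its
other stations are covered, and each point lies in at most $k$ of their ranges.
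\qed
\end{proof}

\subsection{Main Results}

In Algorithm~\ref{alg:int}, $\omega_u$ is the measure of mass $3$ that has a
unit atom at each endpoint of $D_u$ and one more unit spread uniformly over
$D_u$.

\begin{algorithm}[ht]
\caption{Greedy Algorithm for Interval Graphs}\label{alg:int}
\begin{algorithmic}[1]
\State $m=\min\{k,L\}$; $\rho=\gamma^{1/(2^{m+1}-2)}$; $\ell_0=1$; $y_0=0$
\For{$t=1,\dots,k$}
 \State $\beta_t=\rho^{2^{m-t}}$ if $t\le m$, and $\beta_t=2$ otherwise
 \State $\ell_t=\beta_t^2\ell_{t-1}$; $V_t=\{v\text{ active}: r_v\le\ell_t\}$
 \State For $v\in V_t$: $\lambda_v=\max\{1,r_v/\ell_{t-1}\}$;
   $q_v=y_{t-1}(D_v)/\beta_t$; $\pi_v(x)=x/\sqrt{\lambda_v}$
 \State $S_t=\textsc{Pass}(V_t,q,\pi)$
 \State $y_t=y_{t-1}/\beta_t+\sum_{u\in S_t}
   \bigl(y_{t-1}|_{D_u}+\beta_tb_u\,\omega_u\bigr)$
\EndFor
\State \Return $\bigcup_tS_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:int}
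On interval instances, Algorithm~\ref{alg:int} is DA-implementable and has ratio
\[
1+4k\gamma^{1/(2^{k+1}-2)}\quad\text{if }k\le L,
\qquad
1+\frac{16k}{k-L+1}\quad\text{if }k>L.
\]
In both cases the ratio is at most $1+16\,\Phi_1(k,\gamma)$.
\end{theorem}
\begin{proof}
(DA-implementability) The measure $y_t$ uses only the bids in $S_1,\dots,S_t$.
Hence this is a $k$-pass algorithm, and Lemma~\ref{lem:pass} applies.

(Approximation) See Section~\ref{sec:int}.
\qed
\end{proof}

For disks we use Algorithm~\ref{alg:disk} on the first $\min\{k,L\}$ channels
and Algorithm~\ref{alg:cell} on any others. Both are given in
Section~\ref{sec:disk}.

\begin{theorem}\label{thm:disk}
On disk instances, Algorithm~\ref{alg:disk} followed by
Algorithm~\ref{alg:cell} is DA-implementable. If $k\le L$, it has ratio
\[
1+2^{k+4}k\,\gamma^{1/(2^k-1)}.
\]
If $k=L+j$ with $j\ge1$, it has ratio
\[
1+\min\Bigl\{128k\log\gamma,\ \frac{400k}{j}\,(100\log\gamma)^{4/j}\Bigr\}.
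\]
\end{theorem}
\begin{proof}
(DA-implementability) Every reserve is computed from the ranges and from the
bids selected in earlier passes. The priority functions are public, and
eligibility depends only on size and on being active. Hence
Lemma~\ref{lem:pass} applies.

(Approximation) See Section~\ref{sec:disk}.
\qed
\end{proof}

Each pass takes polynomially many arithmetic operations, counting roots and
logarithms as operations. A pass of Algorithm~\ref{alg:disk} also solves one
linear program of polynomial size. The following lower bound, proved in
Section~\ref{sec:lower}, holds regardless of running time.

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $\gamma\ge4$, there are an interval instance $(\nu=1)$ and
a disk instance $(\nu=2)$, each with numbers $\theta_v>0$, on which the
following holds. No deterministic DA auction that allows each station $v$ to
bid $0$ and $\theta_v$ has ratio less than $\Phi_\nu(k,\gamma)/72$.
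\end{theorem}

Let $R_\nu(k,\gamma)$ be the best ratio that deterministic DA auctions can
guarantee over all such instances and all bid sets. Our main result follows.

\begin{corollary}\label{cor:main}
The following bounds hold, and the upper bounds are attained by the
WG-strategy-proof auctions of Theorems~\ref{thm:int} and~\ref{thm:disk}.
\begin{enumerate}
\item $R_1=\Theta(\Phi_1)$, with absolute constants.
\item $\Phi_2/72\le R_2\le O(\min\{2^k,\log\gamma\})\cdot\Phi_2$. In particular,
$R_2=\Theta(\gamma^{1/(2^k-1)})$ for each fixed $k$.
\item Let $\gamma\to\infty$ and $k=k(\gamma)$. For either value of $\nu$, we
have $R_\nu=O(1)$ if and only if $\liminf k/\log\log\gamma>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 is immediate. For item 2, use $2^k<2\log\gamma$ when $k\le L$. When
$k=L+j$, use $\Phi_2\ge k/(j+1)$ and $\log\gamma<2^k$. Take the first term of
the minimum in Theorem~\ref{thm:disk} for $j<4$, and the second for $j\ge4$.

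For item 3, if $j=k-L\ge\epsilon L$, then $k/j\le1+1/\epsilon$ and
$(100\log\gamma)^{4/j}\le2^{4(L+7)/(\epsilon L)}\le2^{32/\epsilon}$, so both
ratios are bounded. Conversely, take a sequence with $k\le(1+o(1))L$. Its terms
with $k\ge L$ have $\Phi_\nu\ge L/(1+o(L))$. Its terms with $k<L$ have
$\Phi_\nu=k\gamma^{\nu/(2^{k+1}-2)}$, which is unbounded whether or not $k$ is
bounded.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int} (Approximation)}\label{sec:int}

\begin{lemma}\label{lem:int}
For every $t$, the measure $y_t$ covers $V_t\setminus S_t$, and
\begin{equation}\label{eq:int}
|y_t|\le|y_{t-1}|/\beta_t+4\beta_t\,b(S_t).
\end{equation}
\end{lemma}
\begin{proof}
Write $\beta=\beta_t$. Each $u\in S_t$ exceeds its reserve, so
$y_{t-1}(D_u)<\beta b_u$. Together with $|\omega_u|=3$, this
gives~\eqref{eq:int}.

We prove the covering claim by induction on $t$. Let $v\in V_t\setminus S_t$.
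If $b_v\le q_v$, then the term $y_{t-1}/\beta$ covers $v$. Otherwise $v$ has a
blocker $u$. Since $\lambda_u,\lambda_v\in[1,\beta^2]$,
\[
b_v\le b_u\sqrt{\lambda_v/\lambda_u}\le\beta b_u.
\]
If $D_v$ contains an endpoint of $D_u$, then the atom of $\beta b_u\omega_u$ at
that endpoint covers $v$. We may therefore assume $D_v\subseteq D_u$.

If $t\ge2$ and $r_v\le\ell_{t-1}$, then $v\in V_{t-1}\setminus S_{t-1}$. By
induction $y_{t-1}$ covers $v$, and hence so does $y_{t-1}|_{D_u}$. In the
remaining case $r_u\ge r_v\ge\ell_{t-1}$, so $r_v/r_u=\lambda_v/\lambda_u$. The
uniform part of $\beta b_u\omega_u$ then gives $D_v$ the mass
\[
\beta b_u\,\lambda_v/\lambda_u\ \ge\ b_u\sqrt{\lambda_v/\lambda_u}\ \ge\ b_v.
\]
\qed
\end{proof}

We have $\ell_m=\prod_{t\le m}\beta_t^2=\rho^{2^{m+1}-2}=\gamma$. Hence each of
$y_m,\dots,y_k$ covers all stations that are active at the end. Since
$\beta_{t-1}=\beta_t^2$ for $2\le t\le m$, induction on~\eqref{eq:int} gives
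\[
|y_t|\le4\beta_tW_t\qquad(1\le t\le m).
\]
If $k\le L$, then $|y_k|\le4\rho\alg$, and Lemma~\ref{lem:dual} gives the first
bound.

If $k>L$, then $\rho\le\gamma^{1/2^L}\le2$, so $|y_L|\le8W_L$. For $t>L$,
\eqref{eq:int} reads $|y_t|\le|y_{t-1}|/2+8b(S_t)$. Adding these inequalities,
\[
\sum_{t=L}^k|y_t|\le\frac12\sum_{t=L}^k|y_t|+8\alg.
\]
One of these $k-L+1$ measures therefore has mass at most $16\alg/(k-L+1)$.
Lemma~\ref{lem:dual} gives the second bound.

\subsection{Proof of Theorem~\ref{thm:disk} (Approximation)}\label{sec:disk}

Many disjoint disks can cross the boundary of a blocker, so a few atoms no
longer cover them. We instead compute reserves on enlarged disks. We use one
geometric fact repeatedly.

\begin{lemma}\label{lem:geo}
If a disk $D$ of radius at least $a$ meets $B(x,r)$, then $D\cap B(x,r+2a)$
contains a disk of radius $a$.
\end{lemma}
\begin{proof}
Shrink $D$ toward a point of $D\cap B(x,r)$ until its radius is $a$.
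\qed
\end{proof}

\subsubsection{The first channels.}
Pass $t$ of Algorithm~\ref{alg:disk} divides the eligible stations into $2^t-1$
\emph{bands} by radius. Station $v$ is in band $h_v$ and satisfies
$a_v\le r_v\le\beta_ta_v$. The priorities put higher bands first and order each
band by decreasing $b_v/r_v$.

After the pass, the \emph{ceiling} $\bar b_v$ of a station
$v\in V_t\setminus S_t$ is the largest of the following numbers:
\begin{enumerate}
\item[(i)] the reserve $q_v$;
\item[(ii)] $y_{t-1}(D_v)$, provided that $v$ has a neighbor $u\in S_t$ with
$h_u>h_v$;
\item[(iii)] $b_ur_v/r_u$, for each neighbor $u\in S_t$ with $h_u=h_v$.
\end{enumerate}
Ceilings do not depend on active bids. Moving mass within a cell of the
arrangement of the ranges does not change any $y(D_v)$. So
Line~\ref{ln:lp} is a linear program with one variable for a point in each
cell, of any dimension. We choose an optimal solution by a fixed rule.

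\begin{algorithm}[ht]
\caption{Greedy Algorithm for Disk Graphs: First Channels}\label{alg:disk}
\begin{algorithmic}[1]
\State $m=\min\{k,L\}$; $\rho=\gamma^{1/(2^m-1)}$; $y_0=0$
\For{$t=1,\dots,m$}
 \State $\beta_t=\rho^{2^{m-t}}$; $\alpha_t=2^{t+3}\beta_t$;
   $V_t=\{v\text{ active}: r_v\le\beta_t^{2^t-1}\}$
 \For{$v\in V_t$}
  \State $h_v=\max\{1,\lceil\log_{\beta_t}r_v\rceil\}$; $a_v=\beta_t^{h_v-1}$;
    $D_v^+=B(c_v,r_v+2a_v)$
  \State $q_v=y_{t-1}(D_v^+)/\alpha_t$; $\pi_v(x)=h_v+x/(x+r_v)$
 \EndFor
 \State $S_t=\textsc{Pass}(V_t,q,\pi)$
 \State $y_t=$ a measure of least mass with $y_t(D_v)\ge\bar b_v$ for all
   $v\in V_t\setminus S_t$\label{ln:lp}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:disk}
For $t\le m$, the measure $y_t$ covers $V_t\setminus S_t$, and
$|y_t|\le2^{t+4}\beta_tW_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. Write $\beta=\beta_t$ and $\alpha=\alpha_t$.

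(Covering) It suffices to show $b_v\le\bar b_v$ for $v\in V_t\setminus S_t$. If
$v$ does not exceed its reserve, use (i). If it has a blocker in its own band,
use (iii). Otherwise it has a blocker in a higher band. Then $t\ge2$ and
$r_v\le\beta^{2^t-2}=\beta_{t-1}^{2^{t-1}-1}$. So
$v\in V_{t-1}\setminus S_{t-1}$, and (ii) bounds $b_v$ by induction.

(Mass) We construct a feasible measure for Line~\ref{ln:lp} as a sum of three
parts, one for each kind of ceiling.

For (i), fix a band $h$ and let $a=\beta^{h-1}$. Replace each atom of $y_{t-1}$,
of mass $w$ at a point $x$, by mass $16w/\alpha$ spread uniformly over
$B(x,4a)$. If $v$ is in band $h$ and $x\in D_v^+$, then $D_v$ meets $B(x,2a)$.
By Lemma~\ref{lem:geo}, $D_v$ receives at least $w/\alpha$ from this atom. In
total it receives at least $q_v$. Over all bands we use mass at most
$16\cdot2^t|y_{t-1}|/\alpha$.

For (ii), add $y_{t-1}|_{D_u^+}$ for each $u\in S_t$. Its mass is
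$\alpha q_u<\alpha b_u$. A neighbor $v$ in a lower band has $r_v\le a_u$. Hence
$D_v\subseteq D_u^+$, and $D_v$ receives $y_{t-1}(D_v)$.

For (iii), spread mass $9\beta b_u$ uniformly over $B(c_u,3r_u)$ for each
$u\in S_t$. Let $v$ be a neighbor in the same band, so that
$1/\beta\le r_v/r_u\le\beta$. If $r_v\le r_u$, then $D_v\subseteq B(c_u,3r_u)$,
and $D_v$ receives $\beta b_u(r_v/r_u)^2\ge b_ur_v/r_u$. If $r_v>r_u$, then by
Lemma~\ref{lem:geo} it receives at least $\beta b_u\ge b_ur_v/r_u$.

By induction $|y_{t-1}|\le2^{t+3}\beta^2W_{t-1}$, and this also holds for $t=1$.
Therefore
\[
|y_t|\le\frac{2^{t+4}|y_{t-1}|}{\alpha}+(\alpha+9\beta)\,b(S_t)
\le2^{t+4}\beta W_{t-1}+2^{t+4}\beta\,b(S_t).
\]
\qed
\end{proof}

Since $\beta_m^{2^m-1}=\gamma$, the measure $y_m$ covers every station that is
active after pass $m$. For $k\le L$, Lemmas~\ref{lem:dual} and~\ref{lem:disk}
prove the theorem. For $k>L$ we have $\rho\le\gamma^{1/2^{L-1}}\le4$ and
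$2^L<2\log\gamma$, so
\begin{equation}\label{eq:yL}
|y_L|\le128\,W_L\log\gamma.
\end{equation}
This gives ratio $1+128k\log\gamma$, whatever the later passes select.

\subsubsection{The remaining channels.}
Let $k=L+j$ with $j\ge1$. The \emph{scale} of $v$ is $\lfloor\log r_v\rfloor$.
For each scale $i$, partition the plane into a grid of half-open squares of
side $2^i$. A \emph{cluster} $Q$ is the set of stations of scale $i$ with
centers in one such square, if this set is nonempty. Let $\widehat Q$ be the
disk of radius $3\cdot2^i$ concentric with the square. It contains the range of
every station in $Q$.

For a station $u$, let $F(u)$ be the set of clusters that contain a station $v$
with $r_v\le r_u$ and $D_v\cap D_u\ne\emptyset$. It includes the cluster of $u$
itself. For weights $z$ on clusters, $z(F(u))$ is the sum over $F(u)$, and $|z|$
is the sum over all clusters. We need two counting facts.
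\begin{enumerate}
\item[(a)] A point lies in at most $49$ of the disks $\widehat Q$ of each scale
$i$. Indeed, their centers lie on a grid of spacing $2^i$ inside a square of
side $6\cdot2^i$.
\item[(b)] A cluster $Q$ belongs to $F(u)$ for at most $25$ stations $u$ of any
independent set. Indeed, let $Q$ have scale $i$. Each such $D_u$ has radius at
least $2^i$ and meets $\widehat Q$. By Lemma~\ref{lem:geo}, these ranges contain
disjoint disks of radius $2^i$ inside a single disk of radius $5\cdot2^i$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Greedy Algorithm for Disk Graphs: Channels $L+1,\dots,L+j$}
\label{alg:cell}
\begin{algorithmic}[1]
\State $M=(100\log\gamma)^2$; $\mu=4M^{2/j}$;
  $z_0(Q)=y_L(\widehat Q)/M$ for each cluster $Q$
\For{$s=1,\dots,j$}
 \State $V_{L+s}=\{v\text{ active}\}$; $q_v=z_{s-1}(F(v))$; $\pi_v(x)=r_v$
 \State $S_{L+s}=\textsc{Pass}(V_{L+s},q,\pi)$
 \State $z_s(Q)=\mu z_{s-1}(Q)$ if $Q\in\bigcup_{u\in S_{L+s}}F(u)$, and
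   $z_s(Q)=z_{s-1}(Q)/2$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

A single weighting $z_s$ need not bound all the active bids. We show that a
small multiple of their average does.

\begin{lemma}\label{lem:avg}
Let $z=z_0+\dots+z_j$. Then $|z|\le2\mu\alg$, and every station $v$ that is
active at the end satisfies $z(F(v))\ge jb_v/2$.
\end{lemma}
\begin{proof}
There are at most $1+\log\gamma\le\frac32\log\gamma$ scales. By (a)
and~\eqref{eq:yL},
\[
|z_0|\le49\cdot\tfrac32\cdot128\,(\log\gamma)^2\,W_L/M\le W_L.
\]
Each $u\in S_{L+s}$ has $z_{s-1}(F(u))<b_u$. Hence
$|z_s|\le|z_{s-1}|/2+\mu\,b(S_{L+s})$. Summing over $s$ gives
$|z|\le|z|/2+\mu\alg$, which is the first claim.

Now let $v$ be active at the end, and let $Q$ be its cluster. Since $y_L$ covers
$v$, we have $z_0(Q)\ge b_v/M$. Call an index $s\in\{0,\dots,j\}$ \emph{bad} if
$b_v>z_s(F(v))$. If $s<j$ is bad, then $v$ has a blocker $u$ in pass $L+s+1$.
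As $r_u\ge r_v$, we have $Q\in F(u)$ and $z_{s+1}(Q)=\mu z_s(Q)$.

Suppose there are $\tau\ge1$ bad indices, and let $s$ be the last. Then
\[
b_v>z_s(Q)\ge\frac{b_v}{M}\,\mu^{\tau-1}2^{-j}.
\]
So $\mu^{\tau-1}<2^jM=\mu^{j/2}$, that is, $\tau<j/2+1$. Thus more than $j/2$ of
the $j+1$ indices are not bad. Each of them contributes at least $b_v$ to
$z(F(v))$.
\qed
\end{proof}

Let $O$ be an optimal solution and $A$ the final active set. The set $O$ is a
union of $k$ independent sets. By (b) and Lemma~\ref{lem:avg},
\[
\opt-\alg\le b(O\cap A)\le\frac2j\sum_{v\in O}z(F(v))
\le\frac{50k}{j}|z|\le\frac{100k\mu}{j}\alg.
\]
Substituting $\mu=4(100\log\gamma)^{4/j}$ completes the proof of
Theorem~\ref{thm:disk}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first describe the adversary, which works on any graph.

\begin{lemma}\label{lem:adv}
Partition $V$ into groups. Give each group an integer quota of at least $1$,
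and give each station a nominal bid $\theta_v>0$. For every DA auction that
allows these bids and the bid $0$, there is a profile with
$b_v\in\{0,\theta_v\}$ under which each group is of one of two kinds:
\begin{enumerate}
\item \emph{Full:} the number of its rejected members with positive bids equals
its quota.
\item \emph{Intact:} all its members bid their nominal bids, and fewer than its
quota are rejected.
\end{enumerate}
\end{lemma}
\begin{proof}
Start the auction with the nominal bids. As soon as the number of rejections in
a group reaches its quota, lower the bids of its active members to $0$, and
continue with the modified bids. Let $b$ be the profile when the process stops.

We claim that the auction run on $b$ from the start makes the same rejections.
Consider any step of the process. The station rejected at this step, and all
stations rejected earlier, have the same bids in $b$ as they had at the time.
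So the score of the rejected station is unchanged under $b$, and the other
scores can only be lower. With the fixed tie-breaking order, the same station is
rejected. The final stopping test was made with $b$ itself.
\qed
\end{proof}

\paragraph{The instance}
Fix integers $\sigma\ge1$ and $0\le H\le k$. Take a rooted tree with levels
$0,\dots,H$, and let $N_i$ be the number of nodes on level $i$. Each node on
level $i-1$ has $n_i=2^i\sigma^2N_{i-1}$ children. From $N_0=1$ and
$N_i=2^i\sigma^2N_{i-1}^2$, induction gives
\[
N_H=2^{2^{H+1}-H-2}\,\sigma^{2^{H+1}-2}\le(2\sigma)^{2^{H+1}-2}.
\]
Assign ranges to nodes so that the children of a node have pairwise disjoint
ranges inside its range. A range of size $6n^{1/\nu}r$ has room for $n$ disjoint
ranges of size $r$; for disks, use a
$\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid of spacing $3r$. So the
leaves can have size $1$ and the root size $6^HN_H^{1/\nu}$. Since
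$\nu H\le2^{H+1}-2$, all sizes are at most $\gamma$ provided that
\begin{equation}\label{eq:fit}
(12\sigma)^{2^{H+1}-2}\le\gamma^\nu.
\end{equation}

Place $k$ stations at every node, each with the range of that node. The stations
at the root form one group, with nominal bid $\sigma$ and quota $c=k-H+1$. For
each node on level $i-1$, the $kn_i$ stations at its children form one group,
with nominal bid $2^{-i}/N_{i-1}$ and quota $1$.

Every group is $k$-colorable. The nominal bids sum to $k\sigma$ in the root
group and to $k\sigma^2$ in every other group. Level $i\ge1$ has $N_{i-1}$
groups, so under the profile of Lemma~\ref{lem:adv} it contributes at most
$2^{-i}$ to $\alg$. All these levels together contribute at most $1$.

\paragraph{The loss}
If the root group is intact, then
\[
\opt\ge k\sigma\quad\text{and}\quad\alg\le(c-1)\sigma+1.
\]
If it is full, walk down from the root. Whenever the group at the children of
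the current node is full, move to a child that has a rejected station. Reaching
level $H$ would give $c+H=k+1$ rejected stations with nested ranges, which
cannot be $k$-colored. So the walk meets an intact group, and
\[
\opt\ge k\sigma^2\quad\text{and}\quad\alg\le c\sigma+1.
\]
If $c=1$ or $\sigma=1$, both cases force a ratio of at least $k\sigma/(c+1)$.

\paragraph{The parameters}
Let $\eta=\gamma^{\nu/(2^{k+1}-2)}$. If $\eta\ge12$, take $H=k$ and
$\sigma=\lfloor\eta/12\rfloor\ge\eta/24$. Then \eqref{eq:fit} holds and $c=1$.
The ratio is at least $k\eta/48\ge\Phi_\nu/48$.

If $\eta<12$, take $\sigma=1$ and $H=(\min\{k,L-4\})^+$.
Condition~\eqref{eq:fit} is trivial for $H=0$. For $H\ge1$ it follows from
$12^{2^{H+1}-2}\le2^{2^{H+3}}\le2^{2^{L-1}}<\gamma$. Moreover,
$c+1\le(k-L)^++6$. The ratio is therefore at least
\[
\frac{k}{6(1+(k-L)^+)}=\frac{\Phi_\nu}{6\eta}\ge\frac{\Phi_\nu}{72}.
\]
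This proves Theorem~\ref{thm:lower}.

\section{Bounded Degree Interference Graphs}

Kim's first-fit algorithm scans the stations by decreasing bid. It gives each
one the first channel not used by a neighbor, if there is such a channel. On
graphs of bounded degree, this algorithm is already optimal up to a constant
factor.

\begin{theorem}\label{thm:deg}
On graphs of maximum degree at most $d$, first-fit is DA-implementable and has
ratio $1+d/k$. No deterministic DA auction that allows the bids $0$ and $1$ has
ratio less than $\lfloor d/(2k-1)\rfloor$ on all such graphs. Hence the best
ratio is $\Theta(1+d/k)$.
\end{theorem}
\begin{proof}
(DA-implementability) This is part of Theorem~1 of~\cite{Kim}.

(Approximation) Let $S$ be the output. Each $v\notin S$ has, on each of the $k$
channels, a neighbor in $S$ that bids at least $b_v$. Summing over the edges
that leave $S$ gives $k\,b(V\setminus S)\le d\,b(S)$. Thus
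$\opt\le b(V)\le(1+d/k)\alg$.

(Lower bound) Let $s=\lfloor d/(2k-1)\rfloor$. We may assume $s\ge1$. The
complete $2k$-partite graph with parts of size $s$ has degree at most $d$.
Apply Lemma~\ref{lem:adv} with the parts as groups and with all quotas and
nominal bids equal to $1$. Stations from distinct parts form a clique, so at
most $k$ parts are full and $\alg\le k$. At least $k$ parts are intact, so
$\opt\ge ks$.
\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAA} M.~Afshinmehr, J.~Ascher, A.~Ashuri, V.~Gkatzelis,
P.~Mahmoudkhan, A.~Rubinstein, and D.~Schoepflin. Tight approximation bounds
for clock auctions. arXiv:2612.15114, 2026.
\bibitem{AADK} K.~Akcoglu, J.~Aspnes, B.~DasGupta, and M.-Y.~Kao. Opportunity
cost algorithms for combinatorial auctions. arXiv:cs/0010031, 2000.
\bibitem{AAP} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive
on-line routing. In \emph{FOCS}, 1993.
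\bibitem{BNR} A.~Borodin, M.~N.~Nielsen, and C.~Rackoff. (Incremental) priority
algorithms. \emph{Algorithmica}, 37, 2003.
\bibitem{BKV} P.~Briest, P.~Krysta, and B.~V\"ocking. Approximation techniques
for utilitarian mechanism design. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{CGS} G.~Christodoulou, V.~Gkatzelis, and D.~Schoepflin. Optimal
deterministic clock auctions and beyond. In \emph{ITCS}, 2022.
\bibitem{DGR} P.~D\"utting, V.~Gkatzelis, and T.~Roughgarden. The performance of
deferred-acceptance auctions. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{FGGS} M.~Feldman, V.~Gkatzelis, N.~Gravin, and D.~Schoepflin. Bayesian
and randomized clock auctions. In \emph{EC}, 2022.
\bibitem{FPV} D.~Ferraioli, P.~Penna, and C.~Ventre. Two-way greedy: Algorithms
for imperfect rationality. arXiv:2007.11868, 2020.
\bibitem{HKV} M.~Hoefer, T.~Kesselheim, and B.~V\"ocking. Approximation
algorithms for secondary spectrum auctions. arXiv:1007.5032, 2010.
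\bibitem{Kim} A.~Kim. Welfare maximization with deferred acceptance auctions in
reallocation problems. In \emph{ESA}, 2015. arXiv:1507.01353.
\bibitem{LOS} D.~Lehmann, L.~I.~O'Callaghan, and Y.~Shoham. Truth revelation in
approximately efficient combinatorial auctions. \emph{J. ACM}, 49, 2002.
\bibitem{MS} P.~Milgrom and I.~Segal. Deferred-acceptance auctions and radio
spectrum reallocation. In \emph{EC}, 2014. Journal version: Clock auctions and
radio spectrum reallocation. \emph{J. Polit. Econ.}, 128, 2020.
\bibitem{Zhang} H.~Zhang. Obviously strategyproof binary allocation: the power
of two directions. arXiv:2612.30975, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:pass}}\label{app:pass}

Given $A$ and $b_{V\setminus A}$, define the \emph{replay} to be the run of the
algorithm in which every scan skips the stations of $A$. By
Definition~\ref{def:pass}, it uses no bid from $A$. Let $t_0$ be the last pass in
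which the replay selects a station, or $t_0=1$ if it selects none.

Say that $v\in A$ \emph{qualifies} in pass $t\ge t_0$ with bid $x$ if, in that
pass of the replay, $v\in V_t$, $x>q_v$, and $v$ has no neighbor in $S_t$. If $v$
never qualifies, its score is $0$. Otherwise let $t$ be the first pass in which
it qualifies, and use the priority function of that pass to set
\[
s_v^A(x,b_{V\setminus A})=k-t+\frac{\pi_v(x)}{1+\pi_v(x)}.
\]
The fraction lies strictly between $0$ and $1$. Raising $x$ either lowers $t$,
or keeps $t$ and does not lower $\pi_v(x)$. So the score is nondecreasing in $x$.

Suppose inductively that the auction has so far rejected the first stations
selected by the algorithm, in the same order. Let $A$ be the set of all other
stations. Scanning a station without selecting it changes nothing. Hence the
replay agrees with the true run until the true run makes its next selection,
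and $t_0$ is the pass of the latest selection, if there is one.

A station of $A$ that was already scanned in pass $t_0$ has a neighbor in
$S_{t_0}$, so it does not qualify in that pass. The next selection therefore
occurs in the first pass $t\ge t_0$ in which some station qualifies with its
actual bid, and it is the qualifying station of highest priority. This is the
station of highest score, with the same tie-breaking. If no station qualifies,
the algorithm selects nothing more and all scores are $0$. The auction thus
rejects exactly $S_1\cup\dots\cup S_k$.
\qed

\end{document}
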